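# Optimal Rates for Data-Oblivious Winner-Take-All Codes on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expand-and-sparsify code multiplies a unit vector in $\mathbb{R}^d$ by a random matrix with $m$ rows and records the positions of the $k$ largest outputs. Linear readouts of this winner-take-all code approximate Lipschitz functions. With uniformly random rows and small $k$, however, the error decays like $m^{-1/(d-1)}$ even when the data lie on a circle. The known remedies use information about the data. We determine how well winner-take-all can do with no such information. For $k=m^{o(1)}$, independent rows from any distribution are stuck at the ambient exponent. Dependent rows are not: on every $j$-dimensional manifold of bounded reach and volume, they give uniform error $O((k/m)^{1/(2j-1)})$ at any fixed confidence, with a constant independent of $d$. No distribution over matrices has a better exponent. If the failure probability must be a sufficiently small inverse polylogarithm, the optimal exponent becomes $1/(2j)$. When the dimension is unknown, exponents $\alpha_1\ge\alpha_2\ge\cdots$ can be attained together exactly when $\alpha_1+2\sum_{j\ge2}\alpha_j\le1$.

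## 1 Introduction

Several sensory systems, including the olfactory circuit of the fly, represent an input by a random expansion followed by sparsification [8]. In the standard model, a unit vector $x\in\mathbb{R}^d$ is mapped to $Wx\in\mathbb{R}^m$, and only the positions of the $k$ largest entries are kept. The matrix $W$ is never trained. Learning takes place in a linear readout, which uses $k$ weights per input.

Dasgupta and Tosh [9] showed that, with uniformly random rows, such readouts approximate Lipschitz functions with error $O((k/m)^{1/(d-1)})$. One would like a better rate when the data lie on a manifold of dimension $j\ll d$. They proved that uniformly random rows do not provide one, even on a circle. They recovered the exponent $1/j$ in two other ways: by giving each unit a threshold calibrated to the data, and by drawing the rows from a distribution close to that of the data. Adaptation to intrinsic dimension was recently raised again as an open direction by Sinha and Tosh [19], in the setting of density estimation.

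These results leave open where the obstacle lies. It could be the winner-take-all rule itself, or it could be the particular random matrix. We ask whether *any* distribution of $W$, chosen without seeing the data, adapts to manifolds, and at what rate.

**Our Results.** Theorem 4.1 gives a data-oblivious distribution with uniform error $O((k/m)^{1/(2j-1)})$ on $j$-dimensional manifolds, at any fixed confidence. Neither the exponent nor the constant depends on $d$. On curves the error is $O(k/m)$, which matches the rate of calibrated thresholds. A simpler version of the construction has exponent $1/(2j)$ and depends polynomially on the inverse failure probability.

Theorem 4.3 shows that both exponents are optimal for $k=m^{o(1)}$. It covers every distribution of $W$ and every readout, linear or not. Hence, for $j\ge2$, no oblivious sparse winner-take-all code reaches the exponent $1/j$.

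Theorem 4.6 shows that dependence between the rows is necessary. For i.i.d. rows from any distribution, some great circle forces the exponent $1/(d-1)$.

Our upper and lower bounds treat all dimensions at once, so they also give the exact price of not knowing $j$ (Corollary 4.7). Finally, the construction attains the minimax regression rate from $N$ samples with $O(N^2)$ units, in any ambient dimension (Corollary 4.8).

**Related Work.** The closest work is [9]. Expand-and-sparsify codes have since been analyzed for classification [18] and for density and mode estimation [19], where the winner-take-all rates depend on the ambient dimension. Learned versions of these codes are studied in [2].

Our construction is a form of locality sensitive hashing [10]. Baykal et al. [4] bound the diameter of hash buckets on a subspace through the smallest singular value of the projection. We use this step on tangent spaces. They count occupied buckets, whereas a winner-take-all layer pays for every bucket. Our estimates for Gaussian projections follow the covering arguments of [3, 6].

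The numbers $2j$ and $2j-1$ are familiar from Whitney's work on immersions [20]. Our way of reaching $2j-1$ is related to Besicovitch-type constructions [17], and to the use of critical branching processes to bound projections of random Cantor sets [16]. The lower bounds combine the sampling technique behind shallow cuttings [7, 14] with a second moment argument in the style of Kaufman [13].

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $B(x,r)$ for a closed ball. The first $p$ rows of a matrix $A$ form $A^{(p)}$. An $r$-net of a set is a collection of points that comes within distance $r$ of each of its points. Positive constants $c,C$ may change from line to line.

### 2.1 Winner-Take-All Model

For $W\in\mathbb{R}^{m\times d}$ and $x\in S^{d-1}$, the *code* $z(x)\in\{0,1\}^m$ marks the $k$ largest entries of $Wx$. Ties go to the smaller index. For $M\subseteq S^{d-1}$, define
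$$\operatorname{err}(W,M)=\sup_{f\ 1\text{-Lipschitz}}\ \inf_{w\in\mathbb{R}^m}\ \sup_{x\in M}|f(x)-w\cdot z(x)|,$$
$$\operatorname{res}(W,M)=\sup\{|x-y|:\ x,y\in M,\ z(x)=z(y)\}.$$
Taking $f$ to be the distance from a point shows that $\operatorname{err}\ge\operatorname{res}/2$. The same inequality holds for nonlinear readouts.

Conversely, let $W'$ have at most $m/k$ rows and be used with one winner. Form $W$ by repeating each row $k$ times consecutively, and pad at the end with copies of the first row. The active units of $W$ are the $k$ copies of the winner of $W'$. In each copy, store $f(x)/k$ for some $x\in M$ that activates it. This gives $\operatorname{err}(W,M)\le\operatorname{res}(W',M)$. Our upper bounds therefore only need to control $\operatorname{res}$ for $k=1$.

### 2.2 Manifolds and Oblivious Designs

Let $\mathcal M_j=\mathcal M_j(\tau,V)$ be the class of smooth compact $j$-dimensional manifolds without boundary that lie in $S^{d-1}$, have reach at least $\tau$ in $\mathbb{R}^d$, and have volume at most $V$. Let $T_x$ be the tangent space at $x$, and let $\Pi_x$ be the orthogonal projection onto it. We use three standard facts.

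- **(M1)** The reach is at least $\tau$ if and only if $\operatorname{dist}(y-x,T_x)\le|y-x|^2/(2\tau)$ for all $x,y\in M$ [11, Theorem 4.18].
- **(M2)** For $x,y\in M\in\mathcal M_j$, we have $\|\Pi_x-\Pi_y\|\le C|x-y|/\tau$ [5].
- **(M3)** For $x\in M\in\mathcal M_j$ and $0<r'\le r\le2$, the set $M\cap B(x,r)$ contains an $r'$-net of itself of size at most $C(j,\tau,V)(r/r')^j$. This follows from the two-sided volume bounds for small balls [1, 15].

A *design* is a probability distribution over $W$. Given $0<h_1\le\dots\le h_J\le1$, we call it *$(h_1,\dots,h_J;\delta)$-accurate* if
$$\Pr[\operatorname{err}(W,M)>h_j]\le\delta\qquad\text{for every } j\le J\text{ and every }M\in\mathcal M_j .$$
The design may depend on these numerical parameters, but not on $M$ or $f$.

## 3 Simulating Hash Trees with Winner-Take-All

A *hash tree* is a finite rooted tree with a vector $\theta_e\in\mathbb{R}^d$ on each edge. An *$\epsilon$-route* for $x$ is a path from the root to a leaf on which every score $\theta_e\cdot x$ is within $\epsilon$ of the best score among its sibling edges.

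**Lemma 3.1.** *For every hash tree and every $\epsilon>0$, there is a matrix with one row per leaf whose winner, at every $x\in S^{d-1}$, is the end of an $\epsilon$-route for $x$.*

*Proof.* Give the leaf with path $e_1,e_2,\dots$ the row $\sum_i\gamma^i\theta_{e_i}$, and let $R=\max_e|\theta_e|$. Suppose the $i$th edge of a path trails a sibling by more than $\epsilon$. Then every leaf below that sibling scores higher, by at least $\gamma^i(\epsilon-2R\gamma/(1-\gamma))$. This is positive for small $\gamma>0$. ∎

**Quantizing a direction.** A hash tree can record the direction of $Ax$, with more precision on the earlier coordinates.

**Lemma 3.2.** *Let $A\in\mathbb{R}^{q\times d}$, $\lambda\ge1$, $0<a_1\le\dots\le a_{q-1}\le1$ and $\epsilon\le a_1^2$. There is a hash tree with at most $C(q)/\prod_ia_i$ leaves, each labelled by unit vectors $u_p\in\mathbb{R}^p$ for $p\le q$, with the following property. If $|Ax|\le2\lambda$, then the end of every $\epsilon$-route for $x$ satisfies*
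$$\big|A^{(p)}x-|A^{(p)}x|\,u_p\big|\le4p\lambda a_{p-1}\qquad(2\le p\le q).$$

*Proof.* View $\mathbb{R}^p$ as a coordinate subspace of $\mathbb{R}^q$. The root chooses $u_1\in\{\pm e_1\}$. Given $u_i$, the next node chooses $u_{i+1}$ from an $a_i$-net of the unit circle in $\operatorname{span}(u_i,e_{i+1})$. A candidate $u$ has score $u\cdot Ax$.

Write $y_i=A^{(i)}x$ and $\Delta_i=|y_i-|y_i|u_i|$. The vector $|y_i|u_i+(Ax)_{i+1}e_{i+1}$ has norm $|y_{i+1}|$ and lies at distance $\Delta_i$ from $y_{i+1}$. So some candidate has error at most $\Delta_i+2\lambda a_i$. Since $|y-|y|u|^2=2|y|^2-2|y|\,u\cdot y$, an $\epsilon$-optimal choice adds at most $\sqrt{4\lambda\epsilon}\le2\lambda a_1$ to the error. Thus $\Delta_1\le2\lambda a_1$ and $\Delta_{i+1}\le\Delta_i+4\lambda a_i$. ∎

**From directions to distances.** For $X\subseteq S^{d-1}$, let
$$S(X)=\Big\{\frac{\alpha x-\beta y}{|\alpha x-\beta y|}:\ x,y\in X,\ \alpha,\beta\ge0,\ \alpha x\ne\beta y\Big\}.$$
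This set contains $X$ and all its unit secants $(x-y)/|x-y|$. The triangle inequality, and taking the inner product with $x-y$, give respectively
$$|\alpha x-\beta y|\ge|\alpha-\beta|,\qquad|\alpha x-\beta y|\ge\tfrac12(\alpha+\beta)|x-y|.\tag{1}$$

**Lemma 3.3.** *Suppose $|Av|\ge\sigma>0$ on $S(X)$. If $x,y\in X$ and a unit vector $u$ satisfy $|Ax-|Ax|u|\le\Delta$ and $|Ay-|Ay|u|\le\Delta$, then $|x-y|\le2\Delta/\sigma$.*

*Proof.* Take $\alpha=|Ay|$ and $\beta=|Ax|$, which are positive. Then $\sigma|\alpha x-\beta y|\le|A(\alpha x-\beta y)|\le(\alpha+\beta)\Delta$. Now apply (1). ∎

## 4 Dependent Units Adapt to Manifolds and Independent Units Do Not

We begin with the construction. The proofs for this section are in the appendix.

**Theorem 4.1.** *Fix $J,\tau,V$. For all $d$ and $k$, all $\delta\in(0,1/2)$ and all $0<h_1\le\dots\le h_J\le1$, an $(h_1,\dots,h_J;\delta)$-accurate design exists under either of the conditions*
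$$\text{(a)}\quad m\ge\frac{C(\delta)\,k}{h_1\,h_2^2\cdots h_J^2},\qquad\qquad\text{(b)}\quad m\ge\frac{\delta^{-C}\,k}{h_1^2\,h_2^2\cdots h_J^2}.$$
*The constant $C$ depends only on $J,\tau,V$, and $C(\delta)$ depends in addition on $\delta$.*

Equal values of $h_j$ give the exponents $1/(2J-1)$ and $1/(2J)$.

The design first splits the sphere into a constant number of coarse buckets. In each bucket it finely quantizes a few random coordinates. This works unless those coordinates are all insensitive to some tangent vector. A $j$-manifold has a $(2j-1)$-dimensional family of unit tangent vectors, so $2j$ random coordinates suffice.

With $2j-1$ coordinates, a bounded number of bad tangents is expected. A single projection need not be able to avoid them: every projection of a closed curve to a line has turning points. We therefore vary the projection between buckets, using independent perturbations at many scales. The buckets that might still contain a bad tangent behave like a critical branching process, which dies out.

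The next lemma is the reason that the constants do not depend on $d$.

**Lemma 4.2.** *Let $M\in\mathcal M_j$ with $j\le J$, and let $G$ be a $22J\times d$ standard Gaussian matrix. The following hold with constants depending on $J,\tau,V$.*

1. *For $\lambda\ge2$, with probability at least $1-C/\lambda$, every $v\in S(M)$ satisfies $1/\lambda\le|Gv|\le\lambda$.*
2. *Let $x\in M$ and $r>0$, and let $\Gamma_x$ be the orthogonal projection onto $(T_x\oplus\mathbb{R}x)^\perp$. Then $\omega=\sup\{|G\Gamma_xv|:v\in S(M\cap B(x,r))\}$ satisfies $\mathbb E\,\omega^i\le C_i\,r^i$ for every $i\ge1$.*

We next show that no design does better.

**Theorem 4.3.** *For every $J$ there are $\tau,V,c>0$ such that the following holds for $d\ge2J+1$ and $m\ge2$. Every $(h_1,\dots,h_J;\delta)$-accurate design satisfies*
$$\text{(a)}\quad m\,(k\log m)^{4J}\ge\frac c{h_1\,h_2^2\cdots h_J^2}\qquad\text{if }\delta\le c,$$
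$$\text{(b)}\quad m\,(k\log m)^{4J}\ge\frac c{h_1^2\,h_2^2\cdots h_J^2}\qquad\text{if }\delta\le\frac c{\log^{4J}(2/h_1)}.$$
*When all $h_j$ are equal, accuracy on $\mathcal M_J$ alone implies the same bounds.*

Part (b) shows that $C(\delta)$ in Theorem 4.1(a) cannot be polynomial in $1/\delta$.

For the proof we work in the chart $\gamma(x)=(1,x,0,\dots,0)/\sqrt{1+|x|^2}$, where $x\in\mathbb{R}^D$ and $D\le d-1$. In this chart the code is determined by the order of $m$ affine functions. The points of the unit ball $\mathbb B\subset\mathbb{R}^D$ that share a code therefore form a convex set, which we call a *cell*. There can be many more than $m$ cells, but a constant fraction of the volume lies in large ones.

**Lemma 4.4.** *For every $W$ with $m\ge2$ rows, the cells of volume at least $c/(m(k\log m)^{2D})$ have total volume at least $c$, where $c=c(D)>0$.*

A convex set of large volume is long in several directions. We show that a random manifold is likely to have a chord along those directions. Let $\iota:\mathbb{R}^j\to\mathbb{R}^D$ be the coordinate inclusion. Call a smooth map $\phi:\mathbb{R}^j\to\mathbb{R}^D$ *admissible* if $|\phi(0)|\le3$, and $\|\nabla(\phi-\iota)\|\le1/4$ and $\|\nabla^2\phi\|\le1$ everywhere.

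**Lemma 4.5.** *Let $t\in\{2j-2,2j-1\}$, $D>t$, $h\in(0,1]$ and $v_0>0$. There are a random map $\phi$ and a random orthogonal matrix $R$ with the following property. Take any finite family of disjoint convex subsets of $\mathbb B$ with total volume at least $v_0$. Suppose that each set has positive volume, and that its John ellipsoid has at least $D-t$ semi-axes of length at least $12h$. Consider the event that $\phi$ is admissible and $R\phi(B(0,3))$ contains two points of one set at distance at least $h/2$. Its probability is at least $c$ if $t=2j-2$, and at least $c/\log^{4j}(2/h)$ if $t=2j-1$. Here $c=c(D,v_0)>0$.*

The rows in Theorem 4.1 share their randomness. Some such dependence is needed.

**Theorem 4.6.** *Let $d,m\ge2$, and let the rows of $W$ be i.i.d. from any distribution, which may depend on $m$ and $k$. There is a great circle $M$ such that, with probability at least $1/2$,*
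$$\operatorname{err}(W,M)\ge c(d)\,\frac{(k/m)^{1/(d-1)}}{(k\log m)^2}.$$

Thus, for $k=m^{o(1)}$, fixed $d\ge2j+1$ and a small fixed failure probability, the number of units needed for error $h$ on $j$-manifolds is
$$\textbf{i.i.d. rows: }\ h^{-(d-1)+o(1)}\qquad\text{vs.}\qquad\textbf{Best design: }\ h^{-(2j-1)+o(1)}.$$

The next corollary describes what one design can do without knowing $j$, $\tau$ or $V$.

**Corollary 4.7.** *Let $k=m^{o(1)}$ and $\alpha_1\ge\alpha_2\ge\dots\ge0$. The following are equivalent.*

1. *There are designs, one for each pair $(d,m)$, such that for all $j,\tau,V$ and $\epsilon>0$,*
$$\sup_d\ \sup_{M\in\mathcal M_j(\tau,V)}\Pr\big[\operatorname{err}(W,M)>m^{-\alpha_j+\epsilon}\big]\to0\qquad(m\to\infty).$$
2. *$\alpha_1+2\sum_{j\ge2}\alpha_j\le1$.*

For example, exponents of order $1/(j\log^2(j+1))$ are attainable for all $j$ together, while exponents of order $1/j$ are not.

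The readout can also be learned by averaging.

**Corollary 4.8.** *Fix $j,\tau,V,\delta$. For every $d$ and $N$ there is a design with $k=1$ and $m=O(N^{(2j-1)/(j+2)})$ that has the following property. Let $X$ take values in $M\in\mathcal M_j$, let $|Y|\le1$, and let $f(x)=\mathbb E[Y\mid X=x]$ be $1$-Lipschitz. Given $N$ independent samples, store in each unit the mean label of the samples that activate it, or zero if there are none. With probability at least $1-\delta$ over $W$, this readout $\hat f$ satisfies $\mathbb E(\hat f(X)-f(X))^2=O(N^{-2/(j+2)})$. The constants do not depend on $d$.*

## 5 Conclusion

Sparse winner-take-all codes can adapt to manifolds without seeing the data, provided that their rows are dependent. At fixed confidence the optimal exponent is $1/(2j-1)$. It equals the exponent of calibrated thresholds for curves and is smaller in every higher dimension.

Several questions remain. The constant in Theorem 4.1(a) is very large, and we have not determined its best dependence on $\delta$. Our lower bounds concern uniform error, so average error may allow better exponents. They also lose powers of $k$, which leaves open the case where $k$ is a power of $m$.

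## A Proofs of the Upper and Lower Bounds

### A.1 Proof of the Upper Bound

In this subsection, constants depend only on $J,\tau,V$ unless we say otherwise.

**Proof of Theorem 4.1.** By Section 2.1, it suffices to bound $\operatorname{res}$ for $k=1$. Let $n=22J$. Choose $\lambda=C/\delta\ge2$ so that the event in Lemma 4.2(1) fails with probability at most $\delta/4$. The parameters $b\ge2$, $K\ge1$, $L\ge0$ and $\kappa\le1$ will be chosen below, independently of $d$ and of the $h_j$. Set

- in case (a): $q=2J$ and $(a_1,\dots,a_{q-1})=\kappa\,(h_1,h_2,h_2,\dots,h_J,h_J)$;
- in case (b): $q=2J+1$ and $(a_1,\dots,a_{q-1})=\kappa\,(h_1,h_1,\dots,h_J,h_J)$.

*The design.* For $0\le l\le L$, put $\rho_l=b^{-l}$ and $r_l=\rho_l/K$; we use the same formula for $\rho_{L+1}$. Let $\mathcal N_l$ be a maximal $r_l$-separated subset of $S^{n-1}$, whose points we call the nodes of level $l$. The parent of a node of level $l+1$ is a nearest node of level $l$. Each node has at most $(Cb)^n$ children.

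Draw independent standard Gaussian matrices $G,H\in\mathbb{R}^{n\times d}$. For each node $Q$, draw an independent matrix $\Xi_Q$ uniformly from the operator-norm unit ball of $\mathbb{R}^{q\times n}$. If $Q$ has ancestors $Q_0,\dots,Q_l=Q$, set
$$B_Q=\sum_{i=0}^l\rho_i\,\Xi_{Q_i},\qquad\text{so that }\|B_Q\|\le2.$$
The root of our hash tree has an edge with vector $G^\top Q$ for each $Q\in\mathcal N_L$. Below that edge we attach the tree of Lemma 3.2 for $A=B_QH$. Lemma 3.1, with $\epsilon=\min(a_1^2,r_L^2/\lambda)$, turns the tree into a matrix $W$. It has at most $Cr_L^{-n}/\prod_ia_i$ rows.

*Coarse buckets.* Fix $M\in\mathcal M_j$. Let $p=2j$ in case (a) and $p=2j+1$ in case (b), so that $a_{p-1}=\kappa h_j$. With probability at least $1-\delta/2$, both $G$ and $H$ satisfy the bounds of Lemma 4.2(1). All events below are intersected with this one.

The map $g(x)=Gx/|Gx|$ is $2\lambda^2$-Lipschitz on $M$. For a node $Q$ of level $l$, let
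$$X_Q=\{x\in M:|g(x)-Q|\le4r_l\}.$$
Call $Q$ *occupied* if $X_Q\neq\emptyset$. These sets depend only on $G$, and the set of a child is contained in that of its parent. Lemma 3.3 gives $\operatorname{diam}X_Q\le8\lambda^2r_l$. By (M3), level $l$ has at most $C(\lambda^2/r_l)^j$ occupied nodes. If an $\epsilon$-route for $x\in M$ starts with $Q$, then $|g(x)-Q|^2\le r_L^2+2\epsilon\lambda\le3r_L^2$, so $x\in X_Q$.

Define $\sigma_Q(B)=\inf_{v\in S(X_Q)}|B^{(p)}Hv|$. It suffices to find $\sigma\in(0,1]$ such that, outside probability $\delta/2$,
$$\sigma_Q(B_Q)\ge\sigma\qquad\text{for every occupied }Q\in\mathcal N_L.\tag{2}$$
Indeed, Lemmas 3.2 and 3.3 then give $\operatorname{res}(W,M)\le8p\lambda\kappa h_j/\sigma$, and we take $\kappa=\sigma/(8q\lambda)$.

*One bucket.* For a $(j+1)$-dimensional subspace $F\subseteq\mathbb{R}^n$, let $s_F(B)$ be the minimum of $|B^{(p)}w|$ over unit vectors $w\in F$. For every fixed $B$ and all $\rho,u>0$,
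$$\Pr[s_F(B+\rho\,\Xi)\le u\rho]\le Cu^{p-j}.\tag{3}$$
To see this, use an orthonormal basis of $F$. The restriction of $\Xi^{(p)}$ is then a $p\times(j+1)$ matrix with bounded density and bounded support. On the event in (3), some column of the restriction of $(B/\rho+\Xi)^{(p)}$ lies within $u\sqrt{j+1}$ of the span of the other $j$ columns. Integrating over that column gives (3).

For each occupied $Q$ of level $l$, choose $x\in X_Q$ as a function of $G$. Let $F_Q$ be a $(j+1)$-dimensional space containing $H(T_x\oplus\mathbb{R}x)$, and let $\omega_Q=\sup_{v\in S(X_Q)}|H\Gamma_xv|$. Lemma 4.2(2) gives
$$\mathbb E[\omega_Q^i\mid G]\le C_i(\lambda^2r_l)^i.\tag{4}$$
For $v\in S(X_Q)$, the vector $Hv$ has norm at least $1/\lambda$ and lies within $\omega_Q$ of $F_Q$. Hence
$$\sigma_Q(B)\ge s_{F_Q}(B)/\lambda-4\omega_Q\qquad\text{whenever }\|B\|\le2.\tag{5}$$
Apply (3) to the level-$0$ term of $B_Q$, with the other terms fixed. For every $\sigma>0$, we obtain
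$$\Pr[\sigma_Q(B_Q)<\sigma\mid G,H]\le C\lambda^{p-j}(\sigma+\omega_Q)^{p-j}.\tag{6}$$

*Case (b).* Here $p-j=j+1$. Take $L=0$ and $\sigma=1/K$. By (4) and (6), the expected number of nodes violating (2) is at most
$$C(\lambda^2K)^j(\lambda^3/K)^{j+1}=C\lambda^{5j+3}/K.$$
This is at most $\delta/2$ for some $K\le\delta^{-C}$, which proves (b).

*Case (a).* Here $p-j=j$. Call an occupied node $Q$ of level $l$ *safe* if $\sigma_Q(B_Q)\ge4\lambda\rho_{l+1}$. All later perturbations together change $|B^{(p)}Hv|$ by at most $2\lambda\rho_{l+1}$. So every occupied level-$L$ node at or below a safe node satisfies (2) with $\sigma=\rho_{L+1}$.

Call an occupied node *alive* if neither it nor any of its ancestors is safe. Let $N_l$ count the alive nodes of level $l$. We need $N_L=0$. Note that $N_l=0$ implies $N_{l+1}=0$.

Write $C_\lambda$ for constants that may also depend on $\lambda$, but not on $b$, $K$ or $l$. By (4) and (6),
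$$\mathbb E N_l\le C_\lambda\, r_l^{-j}(Kr_l)^j=C_\lambda K^j.$$
Similarly, the expected number of alive nodes of level $l$ with $\omega_Q>\sqrt K\,r_l$ is at most
$$C_\lambda\,\mathbb E\sum_{Q\text{ occupied}}(Kr_l+\omega_Q)^j\Big(\frac{\omega_Q}{\sqrt K\,r_l}\Big)^{2j+2}\le\frac{C_\lambda}K.$$
Call level $l$ *tame* if it has no such node and $N_l\le K^{j+1}$. Each level fails to be tame with probability at most $C_\lambda/K$.

Condition on $G$, $H$ and the matrices of levels at most $l$, and suppose that level $l<L$ is tame. Let $Q'$ be an occupied child of an alive node $Q$. By (3), there is $c_0>0$ such that $s_{F_Q}(B_{Q'})\ge c_0\rho_{l+1}$ with probability at least $1/2$. Choose $b\ge8\lambda^2/c_0$, and require $\sqrt K\ge8b\lambda/c_0$. On that event, (5) gives
$$\sigma_{Q'}(B_{Q'})\ge\sigma_Q(B_{Q'})\ge\frac{c_0\rho_{l+1}}\lambda-\frac{4\rho_l}{\sqrt K}\ge\frac{c_0\rho_{l+1}}{2\lambda}\ge4\lambda\rho_{l+2},$$
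so $Q'$ is safe. These events are independent for different children. Hence $N_{l+1}=0$ with conditional probability at least $\pi_0=2^{-(Cb)^nK^{J+1}}$.

By Markov's inequality, at least half of the levels $0,\dots,L-1$ are tame, outside probability $2C_\lambda/K$. The successive tame levels are stopping times. Therefore
$$\Pr[N_L>0]\le2C_\lambda/K+(1-\pi_0)^{L/2}.$$
Choosing first $K$ and then $L$ makes this at most $\delta/2$. ∎

It remains to prove the lemma on Gaussian projections.

**Proof of Lemma 4.2.** We may assume $r\le2$. Let $X=M\cap B(x,r)$. We treat two cases together: $\Gamma=\Gamma_x$, or $\Gamma=I$ with $r=2$. By (M1) and (M2), in both cases $|\Gamma w|\le Cr$ for every unit secant $w$ of $X$ and every unit tangent vector $w$ at a point of $X$.

We claim that, for $0<\epsilon\le1$, the image under $\Gamma$ of the unit secants of $X$ has a $C\epsilon r$-net of size $C\epsilon^{-4j}$. Consider the unit secant of a pair $y,y'\in X$.

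If $|y-y'|\le\epsilon r$, then by (M1) and (M2) it lies within $C\epsilon r$ of the unit ball of $T_z$, for some $z$ in an $\epsilon r$-net of $X$. The image of this ball lies in a $j$-dimensional ball of radius $Cr$. So $C\epsilon^{-2j}$ points cover all such secants.

If $|y-y'|>\epsilon r$, move both endpoints to an $(\epsilon^2r/4)$-net of $X$. This changes $\Gamma(y-y')$ by at most $C\epsilon^2r^2$, and $|y-y'|$ by at most $\epsilon^2r/2$. Their ratio changes by at most $C\epsilon r$. There are at most $C\epsilon^{-4j}$ pairs of net points, which proves the claim.

Next, write $\alpha y-\beta y'=(\alpha-\beta)y+\beta(y-y')$. By (1), every $v\in S(X)$ has the form
$$v=\mu_1y+\mu_2w,\qquad|\mu_1|\le1,\quad0\le\mu_2\le2,\tag{7}$$
where $y\in X$ and $w$ is a unit secant of $X$ or zero.

For part 2, note that $\Gamma_xy=\Gamma_x(y-x)$. So (7) gives $\omega\le4\sup_w|G\Gamma_xw|$, with $w$ ranging over the unit secants of $X$. By the claim and Dudley's entropy bound, this supremum has mean at most $Cr$. It is a $Cr$-Lipschitz function of $G$, so Gaussian concentration bounds all its moments.

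For part 1, the claim, (M3) and (7) show that $S(M)$ contains $\epsilon$-nets of itself of size $C\epsilon^{-7j}$. Dudley's bound gives
$$\mathbb E\sup_{v\in S(M)}|Gv|\le C,\qquad\mathbb E\sup_{\substack{v,v'\in S(M)\\|v-v'|\le\epsilon}}|G(v-v')|\le C\epsilon\sqrt{\log(2/\epsilon)}.$$
Take $\epsilon=\lambda^{-3}$. Outside probability $C/\lambda$, the first supremum is at most $\lambda$ and the second is at most $1/\lambda$. Some net point has $|Gv|\le2/\lambda$ with probability at most $C\lambda^{21j}\lambda^{-22J}\le C/\lambda$. ∎

### A.2 Proof of the Lower Bound

In this subsection, constants depend only on $J$, or on $D$ and $v_0$.

**Proof of Theorem 4.3.** In case (a), let $D=2J-1$ and $t_j=2j-2$. In case (b), let $D=2J$ and $t_j=2j-1$. Suppose that the claimed bound on $m$ fails, with $c$ sufficiently small, and fix any $W$.

Consider one of the large cells of Lemma 4.4. Let $\ell_1\le\dots\le\ell_D$ be the semi-axes of its John ellipsoid. Its volume is at most $C\prod_i\ell_i$. This product is at most $\ell_1\ell_3^2\cdots\ell_{2J-1}^2$ in case (a), and at most $\ell_2^2\ell_4^2\cdots\ell_{2J}^2$ in case (b). Hence some $j\le J$ has $\ell_{t_j+1}\ge12C_1h_j$, where $C_1$ can be made as large as we wish by decreasing $c$.

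For one value of $j$, the cells with this property have total volume at least a positive constant that does not depend on $C_1$. Lemma 4.5 applies to them with $t=t_j$ and $h=C_1h_j\le1$.

We now extend an admissible $\phi$ to a manifold in our class. For any $j'$ with $j\le j'\le J$, fix a smooth $j'$-sphere $M_0\subset\mathbb{R}^{2J}$ with a flat face containing $\iota(B(0,3))$. View $\mathbb{R}^D$ as a coordinate subspace of $\mathbb{R}^{2J}$, extend $R$ by the identity, and set
$$\Phi(x)=x+(\phi-\iota)(x_1,\dots,x_j),\qquad M=\gamma(R\,\Phi(M_0)).$$
On a ball containing $M_0$, the map $\gamma\circ R\circ\Phi$ is bi-Lipschitz and has bounded second derivatives, with constants depending only on $J$. Taylor's formula and (M1) give $M\in\mathcal M_{j'}(\tau,V)$, with $\tau,V$ depending only on $J$.

On the event of Lemma 4.5, two points of $M$ share a code. Their distance exceeds $2h_j$ if $C_1$ is large enough, so $\operatorname{err}(W,M)>h_j$.

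For each $j$, the law of $(\phi,R)$ does not depend on $W$. Average over the design and over the $J$ values of $j$. We obtain a fixed $j$ and a fixed $M$ whose failure probability is at least $1/J$ times the bound in Lemma 4.5. This exceeds $\delta$. Taking $j'=j$ contradicts accuracy. Taking $j'=J$ proves the last assertion of the theorem. ∎

For Lemma 4.4 we need a sampling lemma, which we use again in Appendix B. A *unit* is an affine function on $\mathbb{R}^D$ together with a real label. At a point $x$, units are ordered by value, with ties going to the smaller label. Let $U(\theta,x)$ be the set of units that beat $\theta$ at $x$. We consider two kinds of distributions $\nu$ on units:

- the uniform distribution on $m$ units with distinct labels, together with $\epsilon=k/m$;
- any distribution whose label is independent and uniform on $[0,1]$, together with any $\epsilon\in(0,1]$.

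In both cases, $\nu\{\theta:\nu(U(\theta,x))<\epsilon\}\le\epsilon$ for every $x$.

**Lemma A.1.** *There are at most $1/\epsilon$ disjoint sets $X_i\subseteq\mathbb B$, of total volume at least $c$, and sets of units $S_i$ with $\nu(S_i)\le C\epsilon\log(2/\epsilon)$, such that:*

1. *each $X_i$ fills at least a quarter of some convex set that contains it;*
2. *for each $x\in X_i$, the set $S_i$ contains a set of mass at least $\epsilon$ that is upward closed in the order at $x$.*

*Proof.* By John's theorem, there is $c_0=c_0(D)>0$ such that every bounded convex set of positive volume contains a simplex with exactly a $c_0$ fraction of its volume. Let $n=\lfloor c_0/(8\epsilon)\rfloor$. If $n<2$, take $X_1=\mathbb B$ and let $S_1$ contain all units.

Otherwise, sample $\theta_1,\dots,\theta_n$ from $\nu$ and discard repetitions. Partition $\mathbb B$ into the convex sets $K_i$ on which $\theta_i$ is first in the sample. Call $x\in K_i$ *shallow* if $\nu(U(\theta_i,x))<\epsilon$. A fixed point is shallow with probability at most $n\epsilon\le c_0/8$. So, with probability at least $3/4$, the shallow points fill at most a $c_0/2$ fraction of $\mathbb B$.

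The sets $U(\theta,x)$ are Boolean combinations of three halfspaces in $\mathbb{R}^{D+2}$, so their VC dimension is at most $C$. By the $\epsilon$-net theorem [12], with probability at least $3/4$, every such set that the sample misses has mass at most $C\log n/n$. Fix a sample with both properties.

In each $K_i$ of positive volume, choose a simplex $\Delta_i$ as above, and let $X_i$ consist of its points that are not shallow. Discard the indices for which $X_i$ fills less than a quarter of $\Delta_i$. The remaining sets fill at least a $c_0/4$ fraction of $\mathbb B$.

Let $S_i$ be the union of the sets $U(\theta_i,v)$ over the vertices $v$ of $\Delta_i$. The sample misses each of these sets, so $\nu(S_i)\le C\epsilon\log(2/\epsilon)$. The points at which a given unit fails to beat $\theta_i$ form a convex set. Hence $U(\theta_i,x)\subseteq S_i$ for all $x\in\Delta_i$, which gives property 2. ∎

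**Proof of Lemma 4.4.** Apply Lemma A.1 to the rows of $W$, labelled by their indices. On $X_i$, the top $k$ units belong to $S_i$, and $|S_i|\le Ck\log m$. The code there is determined by the signs of the pairwise differences of the functions in $S_i$. There are at most $C|S_i|^{2D}$ such sign patterns. So at most $Cm(k\log m)^{2D}$ cells cover a set of volume at least $c$. Removing those below the stated volume threshold loses at most half of this volume. ∎

**Proof of Lemma 4.5.** For each set $K$ in the family, let $P_K$ be the orthogonal projection onto the span of the $t$ shortest axes of its John ellipsoid. Let $P_0$ be the projection onto $\operatorname{span}(e_2,\dots,e_{t+1})$. Since $t\ge j-1$, it fixes $e_2,\dots,e_j$.

Take $R$ uniform in the orthogonal group. The sets with $\|R^\top P_KR-P_0\|\le1/100$ have expected total volume at least $c$. Since this volume is bounded, it is at least $c$ with probability at least $c$. Condition on such an $R$, keep only these sets, and rotate them. We may thus assume that $R=I$ and $\|P_K-P_0\|\le1/100$ for all $K$.

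The *core* of $K$ is its John ellipsoid shrunk by a factor of three about its center. The cores have total volume at least $c$. Choose $\eta\in(0,h/100]$ smaller than a quarter of every semi-axis in the family. Then
$$x\in\operatorname{core}(K),\quad|x'-x|\le3h,\quad|P_K(x'-x)|\le\eta\quad\Longrightarrow\quad x'\in K.\tag{8}$$

*The random map.* Choose $L$ with $h/8<2^{-L}\le h/4$. Fix a smooth function $\chi$ on $\mathbb{R}^j$ that equals $1$ on $B(0,1/2)$ and vanishes outside $B(0,1)$. Let $\mathcal P_l$ be a maximal $2^{-l-2}$-separated subset of $B(0,3)$. Define
$$\phi(s)=\iota(s)+b_0+s_1b_1+\psi(s),$$
$$\psi(s)=\sum_{l=0}^L\ \sum_{o\in\mathcal P_l}w_l\,4^{-l}\,\chi(2^l(s-o))\,\big[b_{l,o}+2^lB_{l,o}(s-o)\big].$$
The vectors $b_0,b_1,b_{l,o}\in\mathbb{R}^D$ and the matrices $B_{l,o}\in\mathbb{R}^{D\times j}$ are independent standard Gaussians, and $w_l=c_1/(l+1)^2$.

At level $l$, the bumps have bounded overlap, and the largest coefficient has mean at most $C\sqrt{l+1}$. So, for a small enough $c_1\le1$, we have $\|\psi\|_{C^2}\le1/100$ with probability at least $1/2$.

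Let $\Omega$ be the event that $\phi$ is admissible. Let $E(s,y)$ be the event that $\phi(s)$ and $\phi(y)$ lie in the same set $K$ and $|P_K(\phi(y)-\phi(s))|\le\eta$. This event is symmetric in $s$ and $y$. For $z\in(100h\mathbb Z^j)\cap B(0,1)$, let $A_z=B(z,h/100)$ and $A_z'=B(z+he_1,h/100)$. Set
$$Z=\mathbf 1_\Omega\sum_z\int_{A_z}\int_{A'_z}\mathbf 1_{E(s,y)}\,dy\,ds,\qquad\mu=\eta^th^{j-t}.$$
The domain of integration has measure between $ch^j$ and $Ch^j$. If $Z>0$, then the event of the lemma occurs, because $|\phi(y)-\phi(s)|\ge\frac34|y-s|\ge h/2$ on $\Omega$.

*First moment.* Fix $s\in A_z$ and $y\in A'_z$, and condition on $\psi$. The change of variables $(b_0,b_1)\mapsto(\phi(s),b_1)$ preserves volume. We have
$$\phi(y)-\phi(s)=(y_1-s_1)b_1+e,\qquad e=\iota(y-s)+\psi(y)-\psi(s).$$
The point $\phi(s)$ determines $K$, and $E(s,y)$ then confines $P_Kb_1$ to a ball of radius $\eta/(y_1-s_1)$. The density of $(\phi(s),b_1)$ is at most $Ce^{-|b_1|^2/2}$, and $K\subseteq\mathbb B$. Therefore
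$$\Pr[E(s,y)]\le C(\eta/h)^t.\tag{9}$$

Now suppose $\|\psi\|_{C^2}\le1/100$. Then $|P_Ke|\le h/20$ for every $K$. On the region where $\phi(s)\in\mathbb B$ and $|b_1|\le1/5$, the density is at least $c$ and $\Omega$ holds. If $\phi(s)$ lies in a core, then by (8) the values of $b_1$ in this region that give $E(s,y)$ have volume at least $c(\eta/h)^t$. Hence
$$\mathbb EZ\ge c\mu.\tag{10}$$

*A conditional estimate.* Fix a point $p\in B(0,3)$, a level $l\le L$ and a coordinate $i\le j$. Choose $o\in\mathcal P_l$ within $2^{-l-2}$ of $p$, and let
$$g(s)=\kappa\,w_l\,2^{-l}\,\chi(2^l(s-o))\,(s-p)_i.$$
This is a combination of two of the basis functions in $\psi$. We choose $\kappa\in[1/2,1]$ so that its coefficient vector has norm one. Rotating the Gaussian coefficients gives
$$\phi=\phi^\perp+g\,\xi,$$
where $\xi\sim N(0,I_D)$ is independent of $\phi^\perp$. The function $g$ vanishes at $p$ and outside $B(p,2^{1-l})$. On $B(p,2^{-l-2})$ it equals $\kappa w_l2^{-l}(s-p)_i$.

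Let $s'$ satisfy $g(s')=0$. Let $Y\subseteq B(p,2^{-l-2})$ be a set on which $|(y'-p)_i|\ge\rho$ and $|y'-p|\le C\rho$. We claim that
$$\mathbb E\Big[\mathbf 1_\Omega\int_Y\mathbf 1_{E(s',y')}\,dy'\ \Big|\ \phi^\perp\Big]\le Cw_l^{-t}\,\eta^t\,\rho\,(2^{-l}\rho)^{j-1-t}.\tag{11}$$

Put $\Delta=2^{-l}\rho$. The conditioning fixes $\phi(s')$, and hence the only possible $K$. Since $|g(y')|\ge w_l\Delta/2$, each event $E(s',y')$ has conditional probability at most $C\min(1,\eta/(w_l\Delta))^t$.

If no value of $\xi$ makes $\phi$ admissible, there is nothing to prove. Otherwise fix one such value, and call the resulting map $\phi_0$. For any other admissible value, $\phi-\phi_0$ has second derivative at most $2$ and vanishes outside $B(p,2^{1-l})$. Its gradient is therefore at most $C2^{-l}$. It also vanishes at $p$, so $|\phi-\phi_0|\le C\Delta$ on $Y$. Thus only the points $y'$ with
$$|P_K(\phi_0(y')-\phi(s'))|\le\eta+C\Delta$$
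can contribute to (11).

For fixed $y_1'$, the map $(y_2',\dots,y'_j)\mapsto P_K\phi_0(y')$ shrinks distances by at most a factor of two. So the contributing points have measure at most $C\rho(\eta+\Delta)^{j-1}$. Multiplying by the probability bound proves (11). When $\Delta<\eta$, this last step uses $t\ge j-1$.

*Second moment.* Expand $\mathbb EZ^2$ over pairs $(s,y)\in A_z\times A'_z$ and $(s',y')\in A_{z'}\times A'_{z'}$, and fix the first pair. In both cases below, $g$ vanishes at $s$, $y$ and $s'$. So $E(s,y)$ is determined by $\phi^\perp$, and (11) applies.

Suppose first that $z'\ne z$. Choose $l$ with $|z-z'|/8<2^{-l}\le|z-z'|/4$. Apply (11) with $p=s'$, $i=1$, $Y=A'_{z'}$ and $\rho=h/2$. The points $s'$ that lead to a given $l$ have measure at most $C2^{-lj}$. They contribute at most
$$C\Pr[E(s,y)]\;\mu\,w_l^{-t}\,2^{-l(2j-1-t)}.$$

Suppose next that $z'=z$ and $|y'-y|_\infty\ge|s'-s|_\infty$. Split the points $y'$ according to the dyadic number $\rho\le h$ with $\rho\le|y'-y|_\infty<2\rho$, and according to a coordinate $i$ that attains this norm. Apply (11) with $p=y$ and $l=L$. The possible points $s'$ have measure at most $C\rho^j$. Since $2j-t\ge1$, the total contribution is at most
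$$C\Pr[E(s,y)]\;w_L^{-t}\,\eta^t\,h^{j-1-t}\sum_\rho\rho^{2j-t}\le C\Pr[E(s,y)]\;\mu\,w_L^{-t}\,2^{-L(2j-1-t)}.$$
When $|s'-s|_\infty$ is the larger distance, the same argument applies with the two endpoints exchanged.

Integrating over $(s,y)$ and using (9) gives
$$\mathbb EZ^2\le C\mu^2\sum_{l=0}^L(l+1)^{2t}\,2^{-l(2j-1-t)}.$$
The sum is at most $C$ when $t=2j-2$, and at most $(L+1)^{4j-1}$ when $t=2j-1$. The lemma now follows from (10) and the inequality $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2$. ∎

## B Lower Bound for Independent Rows

**Proof of Theorem 4.6.** We work in the chart with $D=d-1$, and constants depend on $d$. Give each row an independent uniform label. Breaking ties by label gives the same law as breaking them by index, up to a permutation of the rows. Apply Lemma A.1 to the distribution of a labelled row, with $\epsilon=\min(1,10k/m)$.

Some $X_i$ has volume at least $c\epsilon$ and fills at least a quarter of a convex set $\Delta$. The diameter $\ell$ of $\Delta$ is at least $c\epsilon^{1/D}$. Convexity gives $\operatorname{vol}(\Delta)\ge\ell\operatorname{vol}_{D-1}(\Delta')/D$, where $\Delta'$ is the projection of $\Delta$ along a diameter. So some line meets $X_i$ in a set of length at least $c\ell$. For any $N\ge1$, we can therefore choose points $x_0,\dots,x_N\in X_i$ in order on this line, with gaps at least $c\ell/N$.

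Let $Y$ be the number of rows of $W$ in $S_i$. It is binomial, with $\mathbb EY^2\le C(k\log m)^2$. Two rows change order at most once along a line. Take $N=\lceil10\,\mathbb EY^2\rceil$. Then there is a fixed consecutive pair $x,x'$ such that, with probability at least $9/10$, the rows in $S_i$ have the same order at $x$ and at $x'$.

At each of these two points, $S_i$ contains an upward closed set of mass at least $\epsilon$. If $\epsilon=1$, this set contains all the rows. Otherwise, Chebyshev's inequality shows that it contains at least $k$ rows, outside probability $1/8$.

So, with probability at least $1-\frac1{10}-\frac14>\frac12$, the top $k$ rows at both points lie in $S_i$ and coincide. Take $M$ to be the great circle through $\gamma(x)$ and $\gamma(x')$. ∎

## C Unknown Dimension and Regression

**Proof of Corollary 4.7.** Suppose that the designs exist. Apply Theorem 4.3(a) with $h_j=\min(1,m^{-\alpha_j+\epsilon})$. Letting $m\to\infty$, then $\epsilon\to0$, and then $J\to\infty$ gives the inequality.

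Conversely, assume the inequality. For an integer $i\ge3$, take $J=V=i$, $\tau=\delta=1/i$ and $h_j=\min(1,m^{-\alpha_j+1/i})$. Then $1/(h_1h_2^2\cdots h_J^2)\le m^{1-\beta}$ for some $\beta=\beta(i)>0$. So Theorem 4.1(a) applies for all $m\ge m_i$, where $m_i$ does not depend on $d$. Use these designs, with $i=i(m)$ tending to infinity slowly enough that $m\ge m_{i(m)}$. ∎

**Proof of Corollary 4.8.** Constants here may also depend on $\delta$. Let $h=N^{-1/(j+2)}$. Use the construction for Theorem 4.1(a) with $J=j$ and all $h_i=h$, making one change. Below each $Q\in\mathcal N_L$, use a single node that chooses $u$ from a maximal $\kappa h$-separated subset of $S^{2j-1}$. The score is $u\cdot y$, where $y=B_QHx$.

An $\epsilon$-optimal choice satisfies $|y-|y|u|\le4\lambda\kappa h$, which is all that the proof needs from Lemma 3.2. So $m=O(h^{-(2j-1)})$, and with probability at least $1-\delta$ both (2) and $\operatorname{res}(W,M)\le h$ hold.

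On this event, $|y|\ge\sigma$ on $X_Q$. Hence $x\mapsto y/|y|$ is $C$-Lipschitz on $X_Q$, and the chosen $u$ lies within $Ch$ of $y/|y|$. By (M3), only $O(h^{-j})$ units are ever active on $M$.

Consider a unit that is active with probability $\pi>0$. Let $\bar f$ be the conditional mean of $Y$ given that it is active, and let $N'\sim\operatorname{Bin}(N,\pi)$ count its samples. The stored value differs from $\bar f$ by a mean square of at most
$$\mathbb E\big[\mathbf 1_{N'>0}/N'\big]+\Pr[N'=0]\le\frac3{N\pi}.$$
Also, $|f-\bar f|\le h$ at every point of $M$ where the unit is active. Summing over the units with weights $\pi$ gives risk $O(h^2+h^{-j}/N)=O(N^{-2/(j+2)})$. ∎
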